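# The Price of Localization in Adaptive Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized adaptive risk control (L-ARC) calibrates prediction sets online with a kernel threshold function. Its analysis points to a trade-off between localization and the speed of long-term risk control, but leaves open what any algorithm can achieve. We determine this trade-off. Suppose that, on every data sequence, the cumulative risk error must stay within $D$ for all weights in the unit ball of a reproducing kernel Hilbert space (RKHS). Suppose also that, on i.i.d. data, the risk conditional on the input must have root mean squared error at most $\varepsilon$. Under standard regularity conditions, and for $\varepsilon$ above the cost of learning the threshold function, the optimal pairs over $T$ rounds satisfy $D\varepsilon\asymp\tau(T\varepsilon^2)$, where $\tau$ is a truncated trace of the *square root* of the kernel operator. The lower bound holds for every distribution, even a known one. A new scheme that uses only loss feedback attains it up to constants for stationary kernels on the torus, and up to logarithms for every continuous kernel. Thus randomized schemes can beat the usual $T^{-1/2}$ localized rate on every sequence, and the optimal exponents change when the smoothness of the kernel falls below the input dimension.

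## 1 Introduction

An online calibration scheme is judged in two ways. Consider a segmentation model that serves many patient subpopulations. An auditor wants the running false negative rate of each subpopulation to approach the target quickly, whatever the data. A patient wants the risk of the current prediction, given the current image, to be close to the target.

These requests conflict. Even perfect thresholds leave random fluctuations of order $T^{-1/2}$ in the running rates. Removing them requires deliberate miscalibration on later inputs, and a finer audit requires more of it. This paper determines how much.

### 1.1 Adaptive Risk Control and Its Localization

At time $t$, a scheme observes $X_t$, selects a threshold $\theta_t$, and outputs
$$C_t=C(X_t,\theta_t)=\{y\in\mathcal Y:s(X_t,y)\le\theta_t\},$$
where $s$ is a non-conformity score. It then receives the loss $L_t=\mathcal L(C_t,Y_t)$. For a target $\alpha\in(0,1)$, write $\xi_t=L_t-\alpha$.

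Adaptive risk control (ARC) adds a multiple of $\xi_t$ to a scalar threshold. With a constant step, its average loss is within $O(1/T)$ of $\alpha$ on every sequence [1, 2].

L-ARC, due to Zecchin and Simeone [3], adds a multiple of $\xi_tk(X_t,\cdot)$ to a regularized threshold function, where $k$ is a kernel. They bound its reweighted risk on i.i.d. data and its marginal long-term risk on arbitrary data. Both bounds contain a gap that grows with localization and does not vanish with $T$. These are upper bounds for one algorithm, so they do not show which part of the trade-off is unavoidable.

### 1.2 Localized Long-Term Risk and Conditional Risk

We use a stronger form of each criterion. Let $\mathcal H$ be the RKHS of $k$, and put $S_t=\sum_{t'\le t}\xi_{t'}k(X_{t'},\cdot)$. Then
$$\|S_t\|_{\mathcal H}=\sup_{\|w\|_{\mathcal H}\le1}\Big|\sum_{t'\le t}w(X_{t'})(L_{t'}-\alpha)\Big|.$$
The *worst-case localized error* is
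$$D=\sup_{(x_t,y_t)_{t\le T}}\ \max_{t\le T}\big(\mathbb E\|S_t\|_{\mathcal H}^2\big)^{1/2},\tag{1}$$
where the expectation is over the scheme's own randomization. The long-term convergence rate is $D/T$. The kernel $k\equiv1$ gives the marginal criterion of ARC.

For random data, let $\mathcal F_{t-1}$ contain the data and randomization before time $t$. The *conditional risk error* is
$$\mathcal E=\Big(\frac1T\sum_{t\le T}\mathbb E e_t^2\Big)^{1/2},\qquad e_t=\mathbb E[\xi_t\mid\mathcal F_{t-1},X_t,\theta_t].\tag{2}$$
On i.i.d. data, Cauchy–Schwarz bounds the average risk gap under any covariate shift $w$ by $\mathcal E\|w\|_{L^2}/\mathbb E w(X)$. Since we condition on $\theta_t$, a scheme cannot make $\mathcal E$ small by randomizing between the empty and the full set.

### 1.3 The Optimal Trade-off

Let $\mu_1(P)\ge\mu_2(P)\ge\cdots$ be the eigenvalues of the kernel under an input distribution $P$. Define
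$$\tau_P(N)=\sup\Big\{\sum_ja_j\sqrt{\mu_j(P)}:\ 0\le a_j\le1,\ \sum_ja_j^2\le N\Big\}.\tag{3}$$
This increases to $\sum_j\sqrt{\mu_j(P)}$ as $N\to\infty$. For the miscoverage loss, our results are as follows.

- Any scheme with $\mathcal E\le\varepsilon$ under an i.i.d. law with input distribution $P$ has
$$D\gtrsim\frac{\tau_P(T\varepsilon^2)}{\varepsilon}.\tag{4}$$
- A new scheme, Spectral ARC (S-ARC), attains (4) from loss feedback, with an unknown conditional law. The cost of learning the threshold function enters $\mathcal E^2$ additively.
- Let $\mu_j\asymp j^{-2\gamma}$ with $\gamma>1/2$, and let $\varepsilon=T^{-c}$ with $c>0$ be no smaller than the learning error. Then the best long-term exponent is
$$a=\min\{1-c,\ \gamma-(2\gamma-1)c\}.\tag{5}$$

The frontier $a=1-c$ was recently found for marginal coverage [4, 5]. By (5), it survives localization exactly when $\gamma\ge1$.

## 2 Spectral Adaptive Risk Control

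### 2.1 Setting

The following assumption holds throughout.

**Assumption 1 (Kernel and loss).** The input space $\mathcal X$ is a compact metric space. The kernel is continuous and positive semidefinite, with $\max_xk(x,x)=1$. Scores and losses lie in $[0,1]$, with $\mathcal L(\emptyset,y)=1$ and $\mathcal L(\mathcal Y,y)=0$.

Write $\phi(x)=k(x,\cdot)$ and $\bar\alpha=\min\{\alpha,1-\alpha\}$. Let $[z]_a^b$ denote $z$ clipped to $[a,b]$.

For a measure $P$, let $\Sigma_P=\int\phi\otimes\phi\,dP$. For its positive eigenvalues $\mu_j(P)$, choose eigenfunctions $\psi_j\in\mathcal H$ that are orthonormal in $L^2(P)$. The functions $\sqrt{\mu_j}\psi_j$ are then orthonormal in $\mathcal H$.

Put $\tau^*(N)=\sup_P\tau_P(N)$, with the supremum over probability measures. From (3), $\tau_P(N)$ is nondecreasing, $\tau_P(N)/\sqrt N$ is nonincreasing, and $\min\{1,\sqrt N\}\le\tau^*(N)\le\sqrt N$.

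### 2.2 S-ARC

S-ARC takes a horizon $T\ge2$, a tolerance $\varepsilon\in[T^{-1/2},1]$, a reference input distribution $\nu$ with $\Sigma_\nu\ne0$, a constant $\Lambda\ge1/\bar\alpha$, and a deterministic online regression algorithm. Below, $\lesssim$ hides factors depending only on $\Lambda$. The constant $M=M(\Lambda)\ge1$ is fixed in Appendix A. Set
$$q=4\log T,\qquad\Delta=\frac{\tau_\nu(T\varepsilon^2)}{\varepsilon}+q,\qquad\beta=(24M\varepsilon)^{-2}q^{-5}.$$

**Spectral bands.** For $1\le i\le m=\lceil\log_2T\rceil$, define
$$\lambda_i=4^{i-1}\Big(\frac{\Delta}{T\varepsilon}\Big)^2,\qquad n_i=\sum_j\min\{1,\mu_j(\nu)/\lambda_i\}.$$
For $G\subseteq\mathcal X$, let $\Sigma_G=\int_G\phi\otimes\phi\,d\nu$. Lemma 2 constructs a set $G$ such that
$$\langle\phi(x),(\Sigma_G+\lambda_i)^{-1}\phi(x)\rangle\le\beta n_i\quad\text{for all }x\in G,\ i\le m.\tag{6}$$
It returns $G=\mathcal X$ whenever $\mathcal X$ satisfies (6).

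Using the eigenpairs $(\mu_j,\psi_j)$ of $\Sigma_G$, define the kernels
$$k_i=\sum_{\lambda_i<\mu_j\le4\lambda_i}\psi_j\otimes\psi_j\quad(i\ge1),\qquad k_0=k-\sum_{\mu_j>\lambda_1}\mu_j\,\psi_j\otimes\psi_j.$$
Empty bands $i\ge1$ are dropped. For each band, S-ARC keeps a function $Z_i$, initially zero, with norm $\|Z_i\|_i$ in the RKHS of $k_i$. The bands are assigned radii
$$\rho_0=3M\Delta,\qquad\rho_i=\Big(\frac{\Delta n_i}{\varepsilon\sqrt{\lambda_i}}\Big)^{1/2}\quad(i\ge1).$$

**Potential.** Let
$$F(r)=\begin{cases}-\log(1-r),&0\le r\le1-1/q,\\ \log q-1+e^{q(r-1)+1},&r>1-1/q.\end{cases}$$
Set $r_0=\|Z_0\|_0^2/\rho_0^2+(T-t)/(2T)$. For $i\ge1$, set $r_i=\|Z_i\|_i^2/\rho_i^2$ and $U_i=Z_i/(\sqrt\beta\rho_i)$. Define
$$\Phi_t(Z)=M\sum_{i\ge0}F(r_i)+\sum_{i\ge1}\int_G(\cosh U_i-1)\,d\nu.\tag{7}$$
The first sum confines each band. The second penalizes narrow spikes, which a bounded loss could not correct quickly.

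We write $\Phi_t$ for the value at the state after round $t$. The correction used in round $t$ is the gradient of $\Phi_t(\cdot)$ at the state before that round:
$$f_t(x)=2M\sum_{i\ge0}\frac{F'(r_i)}{\rho_i^2}Z_i(x)+\sum_{i\ge1}\frac1{\sqrt\beta\rho_i}\int_Gk_i(x,x')\sinh U_i(x')\,\nu(dx').\tag{8}$$

**Main rounds.** Round $t$ is *open* if $\Phi_{t'}\le e^q$ for all $t'<t$. It is a *main* round if it is open and $X_t\in G$. In a main round, S-ARC obtains the regression forecast $\tilde g_t$ at $X_t$, sets $\hat g_t=[\tilde g_t]_0^1$, and uses
$$\theta_t=\hat g_t+f_t(X_t),\qquad Z_i\leftarrow Z_i+\xi_tk_i(X_t,\cdot).\tag{9}$$
Let $\zeta_t=\xi_t+[f_t(X_t)]_{-1}^1/(2\Lambda)$. The regression algorithm receives the response
$$z_t=\hat g_t+16\Lambda\zeta_t\,\mathbf 1\{(\tilde g_t-\hat g_t)\zeta_t\le0\}\in[-25\Lambda,25\Lambda].\tag{10}$$

**Fallback rounds.** All other rounds leave $Z$ and the regression algorithm unchanged. S-ARC outputs the empty set with probability $[\alpha-u_t]_0^1$ and the full set otherwise, where
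$$u_t=\frac1{2q\Lambda^2}\sum_{\text{fallback }t'<t}\xi_{t'}k_*(X_{t'},X_t).\tag{11}$$
Here $k_*$ is a regularized square root of $k$, constructed in Appendix B. It does not depend on the data.

### 2.3 Theoretical Guarantees

#### 2.3.1 Statistical Conditional Risk Control

**Assumption 2 (Inputs).** Given $\mathcal F_{t-1}$, the input $X_t$ has a density $p_t\in[1/\Lambda,\Lambda]$ with respect to $\nu$.

**Assumption 3 (Risk curves).** Let $R_t(x,\theta)=\mathbb E[\mathcal L(C(x,\theta),Y_t)\mid\mathcal F_{t-1},X_t=x]$. There is a function $g^*:\mathcal X\to[0,1]$ with $R_t(x,g^*(x))=\alpha$ and, for all $u\ne0$,
$$\Lambda^{-1}\min\{|u|,1\}\le\operatorname{sign}(u)\big(\alpha-R_t(x,g^*(x)+u)\big)\le\Lambda|u|.$$

For the miscoverage loss, this holds for large enough $\Lambda$ if the conditional score density is uniformly bounded above, and uniformly bounded below near its $(1-\alpha)$-quantile. S-ARC knows none of $p_t$, $R_t$ and $g^*$.

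**Assumption 4 (Regression regret).** On every sequence of at most $T$ examples with $|z_t|\le25\Lambda$, the regression algorithm satisfies
$$\sum_t\big[(\tilde g_t-z_t)^2-(g^*(X_t)-z_t)^2\big]\le\mathrm{Reg}_T.$$

Section 3 gives explicit bounds on $\mathrm{Reg}_T$.

**Theorem 1.** *Under Assumptions 2–4, S-ARC satisfies*
$$\mathcal E^2\lesssim\varepsilon^2+\frac{\mathrm{Reg}_T}{T}+\nu(G^c),\qquad\nu(G^c)\lesssim\varepsilon^2q^7.$$
*Under Assumption 2 alone, with arbitrary adaptive labels, the probability that some round is not open is $\lesssim T^{-3}$.*

*Proof.* See Appendix A.

#### 2.3.2 Worst-Case Localized Long-Term Risk Control

**Theorem 2.** *For every fixed data sequence, with probability at least $1-5T^{-3}$, S-ARC satisfies*
$$\max_{t\le T}\|S_t\|_{\mathcal H}\lesssim\frac{\tau_\nu(T\varepsilon^2)}{\varepsilon}+q\,\tau^*(T/q^2).\tag{12}$$
*The same bound holds for $D$.*

*Proof.* See Appendix B.

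Theorem 2 uses none of Assumptions 2–4.

#### 2.3.3 Optimality

For i.i.d. data, let $D_P=\max_{t\le T}(\mathbb E\|S_t\|_{\mathcal H}^2)^{1/2}$, where the expectation now includes the data. Then $D_P\le D$.

**Theorem 3.** *Let the data be i.i.d. with input distribution $P$. Suppose that $\mathbb E[(\mathcal L(C(x,\theta),Y)-\alpha)^2\mid X=x]\ge\sigma^2$ for all $x$ and $\theta$. Every scheme, even one that knows the distribution and observes past labels, satisfies*
$$D_P\big(2\mathcal E+\sigma\sqrt{N/T}\big)\ge\sigma^2\tau_P(N)\quad\text{for all }N>0.\tag{13}$$
*In particular, $\mathcal E\le\varepsilon$ implies $D\ge\sigma^2\tau_P(T\varepsilon^2)/(3\varepsilon)$.*

*For the miscoverage loss, the hypothesis always holds with $\sigma=\bar\alpha$. For this loss and a fixed distribution, any sequence of schemes with $\mathcal E\to0$ and $D_P^2/T\to0$ satisfies*
$$\liminf D_P\,\mathcal E\ge\frac{\alpha(1-\alpha)}2\sum_j\sqrt{\mu_j(P)}.\tag{14}$$

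*Proof.* See Appendix C.

For the rest of Sections 2 and 3, take the miscoverage loss. Since $\mathcal E\le1$ always, Theorem 3 gives $D\gtrsim\tau^*(T)$ for every scheme. Under Assumption 2, $\tau_P\asymp\tau_\nu$. So both terms of (12) are necessary, the second up to the factor $q$.

Consequently, when $\mathrm{Reg}_T\le T\varepsilon^2$, S-ARC is optimal for every kernel up to a factor $O(q)$ in $D$ and $O(q^{7/2})$ in $\mathcal E$. For stationary kernels, these logarithms disappear.

**Corollary 1.** *Let $k$ be translation invariant on the torus $\mathbb T^d$, and let $\nu$ be uniform. Suppose that*
$$(1+\mathrm{Reg}_T)/T\le\varepsilon^2\le(24M)^{-2}q^{-5}.$$
*Then S-ARC has $D\lesssim\tau_\nu(T\varepsilon^2)/\varepsilon$, and it has $\mathcal E\lesssim\varepsilon$ under Assumptions 2–4. Conversely, any scheme with $\mathcal E\lesssim\varepsilon$ under even one i.i.d. law satisfying Assumption 2 has $D\gtrsim\tau_\nu(T\varepsilon^2)/\varepsilon$.*

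The next result shows that the constant in (14) is exact, and that the original kernel is the wrong one to update with.

**Proposition 1.** *Let the data be i.i.d., with a score that is uniform on $[0,1]$ and independent of $X\sim P$. Suppose that $\tilde k=\sum_j\tilde\mu_j\psi_j\otimes\psi_j$ is bounded. For $\eta=T^{-b}$ with $0<b<1$, use*
$$\theta_t=1-\alpha+\eta\sum_{t'<t}\xi_{t'}\tilde k(X_{t'},X_t).$$

1. *If $\tilde\mu_j=\sqrt{\mu_j}$, then $D_P\mathcal E$ converges to the right-hand side of (14).*
2. *If $\tilde\mu_j=\mu_j\asymp j^{-2\gamma}$ with $\gamma>1/2$, then $D_P\mathcal E\asymp(T\mathcal E^2)^{1/(4\gamma)}$ as $T\to\infty$.*

The second rule is the kernel update of L-ARC, with a constant step and no regularization, started at the correct threshold. It misses the frontier by a polynomial factor, because $1/(4\gamma)>\max\{0,1-\gamma\}$.

Finally, any scheme with $D=o(\sqrt T)$ must randomize, and must output almost only trivial sets on some sequence. This is why S-ARC has fallback rounds.

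**Proposition 2.** *Suppose that the scores $0$ and $1$ are attainable at every input. Let $w=(w_1,w_2)$ consist of two functions in the unit ball of $\mathcal H$. Suppose that every vector of $\mathbb R^2$ is orthogonal to some $w(x)$ with $\|w(x)\|\ge\kappa_0>0$. Then every deterministic scheme has $D\ge\bar\alpha\kappa_0\sqrt{T/2}$. For every scheme, some fixed sequence has*
$$\frac1T\sum_t\Pr(C_t\notin\{\emptyset,\mathcal Y\})\le\frac{3D}{\kappa_0\sqrt T}.$$

Every nonconstant stationary kernel on the torus admits such a pair, namely a cosine and a sine. The last three results are proved in Appendix D.

## 3 Examples

We apply Corollary 1 to periodized kernels on $\mathbb T^d$. Constants may now depend on $d$ and on the smoothness. For integer $N$, definition (3) gives
$$\sum_{j\le N}\sqrt{\mu_j}\le\tau_\nu(N)\le\sum_{j\le N}\sqrt{\mu_j}+\Big(N\sum_{j>N}\mu_j\Big)^{1/2}.$$

A Matérn kernel whose RKHS has Sobolev order $\gamma d$ has $\mu_j\asymp j^{-2\gamma}$.

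The RBF kernel $\exp(-\|x-x'\|^2/l)$ used in [3] has, for $l\le1$, eigenvalues of order $l^{d/2}e^{-\pi^2l\|\omega\|^2}$ for $\omega\in\mathbb Z^d$. Their square roots sum to order $l^{-d/4}$. Equal weights $a_j$ on the leading $\lceil l^{-d/2}\rceil$ eigenvalues give the matching lower bound on $\tau_\nu$.

| Kernel | Order of $\tau_\nu(N)$ | Optimal $D/T$ at $\varepsilon=T^{-c}$, $0<c<1/2$ |
|---|---|---|
| Constant | $1$ | $T^{-(1-c)}$ |
| RBF | $\min\{\sqrt N,l^{-d/4}\}$ | $\min\{T^{-1/2},\,l^{-d/4}T^{-(1-c)}\}$ |
| Matérn, $\gamma>1$ | $1$ | $T^{-(1-c)}$ |
| Matérn, $\gamma=1$ | $\log(2N)$ | $T^{-(1-c)}\log T$ |
| Matérn, $1/2<\gamma<1$ | $N^{1-\gamma}$ | $T^{-(\gamma-(2\gamma-1)c)}$ |

These rates are attained whenever $\mathrm{Reg}_T\lesssim T^{1-2c}$.

To bound the regret, let $g^*$ lie in the RKHS $\mathcal H'$ of a stationary kernel with eigenvalues $\mu'_j$. This kernel need not be $k$. For responses bounded by $Y$, the kernel aggregating algorithm with parameter $\lambda$ has regret at most
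$$\lambda\|g^*\|_{\mathcal H'}^2+Y^2\log\det(I+K'/\lambda),$$
where $K'$ is the Gram matrix [6]. By (23) below, the log determinant is at most $\sum_j\log(1+T\mu_j'/\lambda)$.

For a fixed RBF kernel, this regret is polylogarithmic, so all $c<1/2$ are covered. For $\mu'_j\asymp j^{-2\gamma'}$, the choice $\lambda=T^{1/(2\gamma'+1)}$ covers all $c$ up to the usual nonparametric exponent $\gamma'/(2\gamma'+1)$.

For example, the Laplace kernel in two dimensions has $\gamma=3/4$. If $g^*$ lies in its RKHS, S-ARC has conditional error $O(T^{-3/10})$ and worst-case localized rate $O(T^{-3/5})$. No scheme with that conditional error has a faster localized rate.

The first row bears on the trade-off reported in [3]. If the long-term criterion is marginal, even a fully conditional statistical guarantee leaves no persistent gap. Apart from the cost of learning, the kernel enters the trade-off only when the long-term criterion is itself localized.

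## 4 Related Work

The closest results concern marginal coverage. Gui, Barber and Ma [4] determine the cost of long-run coverage in terms of disagreement with an oracle. Liang, Ren and Chen [5] obtain the frontier $a+c\le1$, $c\le1/2$ for root mean squared training-conditional error, and attain it with a barrier rule. Liu [7] studies the cost of hard coverage constraints in set size. Our use of a barrier parallels [5]. The new points are the dependence on the kernel, the conditioning on the input, and the change of exponent in (5).

Group-weighted and kernel-weighted online guarantees at rates of order $T^{-1/2}$ appear in [8–11]. Areces et al. [12] combine adversarial coverage with conditional guarantees under stochastic models. Guarantees over an RKHS of covariate shifts were developed offline in [13]. To our knowledge, no earlier work determines the trade-off (4).

Several tools are borrowed. Rule (11) is a biased version of the self-balancing walk of Alweiss, Liu and Sawhney [14]. Dwivedi and Mackey [15] combined that walk with square-root kernels for sample compression. Exponential potentials over spectral bands were used for vector balancing by Bansal et al. [16]. In those problems the algorithm chooses the signs, whereas in our main rounds it can only tilt their means slightly, through an unknown nonlinear response.

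Lemma 2 follows the outlier removal method of [17], and $k_*$ comes from a Kiefer–Wolfowitz design argument [18]. The indicator in (10) adapts a constraint reduction from [19]. Proposition 2 uses the classical orthogonal adversary of balancing games [20].

## 5 Conclusion and Limitations

The trade-off between localized long-term risk and conditional risk is governed by the square roots of the kernel eigenvalues. S-ARC attains it up to constants for stationary kernels on the torus, and up to logarithms in general.

The statistical guarantee needs a reference distribution within a known factor of the input law. It also bounds a time average, whereas [5] controls each time in the marginal case. The worst-case guarantee concerns sequences fixed in advance. The exact constant in (14) is shown to be attained for $D_P$, not for $D$. Like L-ARC, the scheme may need memory that grows with time, and we have not evaluated it empirically.

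## Appendix A. Proof of Theorem 1

We first bound the band parameters. We then show that a small ideal change in conditional risk would offset the growth of the potential. Finally, we compare S-ARC with that ideal change.

### A.1 Band parameters

**Lemma 1.** *Let $A\ge\tau_P(N)$ be positive, and let $\sqrt\lambda=A/N$. Then*
$$B:=\sum_j\min\{\sqrt{\mu_j},\mu_j/\sqrt\lambda\}\le A.$$

*Proof.* The sum is finite because $\sum_j\mu_j\le1$. Put $a_j=\min\{1,\sqrt{\mu_j/\lambda}\}$. Then $\sum_ja_j\sqrt{\mu_j}=B$ and $\sum_ja_j^2\le B/\sqrt\lambda=NB/A$. If $B>A$, the weights $a_j\sqrt{A/B}$ are feasible in (3). They give $\tau_P(N)\ge\sqrt{AB}>A$, a contradiction. ∎

Apply the lemma to $\nu$ with $N=T\varepsilon^2$ and $A=\varepsilon\Delta$, so that $\lambda=\lambda_1$. Since $\sqrt{\lambda_1}n_1\le B$, we get $n_i\le n_1\le T\varepsilon^2$.

Summing geometric series gives, for every $\mu\ge0$,
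$$\sum_i\min\{\sqrt{\lambda_i},\mu/\sqrt{\lambda_i}\}\le4\min\{\sqrt\mu,\mu/\sqrt{\lambda_1}\}.$$
Hence $\sum_i\sqrt{\lambda_i}n_i\le4\varepsilon\Delta$. With $\varepsilon_i=n_i/\rho_i$, this yields
$$\sum_{i\ge1}\varepsilon_i^2\le4\varepsilon^2,\qquad\sum_{i\ge1}\lambda_i\rho_i^2\le4\Delta^2.\tag{15}$$
Also $m\le q$ and $\lambda_1\ge T^{-2}$. Thus $4\lambda_m\ge1$, and the bands cover all eigenvalues above $\lambda_1$.

**Lemma 2.** *There is a closed set $G$ satisfying (6) with $\nu(G^c)\le q^2/\beta$.*

*Proof.* Start from $G_0=\mathcal X$. Obtain $G_{l+1}$ by removing from $G_l$ the points that violate (6) for $\Sigma_{G_l}$. Let $G=\bigcap_lG_l$. Since $\Sigma_{G_l}\to\Sigma_G$ in trace norm, $G$ satisfies (6).

The function $\Psi(\Sigma)=\sum_{i=1}^mn_i^{-1}\log\det(I+\Sigma/\lambda_i)$ is concave and nonnegative. Therefore
$$\Psi(\Sigma_{G_l})-\Psi(\Sigma_{G_{l+1}})\ge\int_{G_l\setminus G_{l+1}}\sum_i\frac{\langle\phi,(\Sigma_{G_l}+\lambda_i)^{-1}\phi\rangle}{n_i}\,d\nu\ge\beta\,\nu(G_l\setminus G_{l+1}).$$
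For $0\le x\le T^2$, we have $\log(1+x)\le q\min\{1,x\}$. So $\Psi(\Sigma_\nu)\le mq\le q^2$, and summing over $l$ proves the claim. ∎

This gives $\nu(G^c)\lesssim\varepsilon^2q^7$.

Write $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(G,\nu)$. The band spaces are spectral subspaces of $\Sigma_G$, so they are orthogonal for this inner product. For $i\ge1$, $\|\cdot\|_i=\|\cdot\|_2$.

The eigenvalues of $\Sigma_G$ are at most those of $\Sigma_\nu$. Hence, for nonempty bands,
$$1\le\int_Gk_i(x,x)\,d\nu\le n_i\quad(i\ge1),\qquad\int_Gk_0(x,x)\,d\nu\le\lambda_1n_1\le\Delta^2/T.\tag{16}$$
By (6), $k_i(x,x)\le2\beta n_i$ on $G$ for $i\ge1$. Now use $n_i\ge1$, $\varepsilon_i\le2\varepsilon$, $\rho_0\ge q$ and the definition of $\beta$. For $x\in G$, we obtain
$$k_i(x,x)\le\rho_i^2/q^2\quad(i\ge0),\qquad k_i(x,x)\le\sqrt\beta\rho_i\quad(i\ge1).\tag{17}$$

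### A.2 Drift of the potential

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and let $\chi_t=\mathbf 1\{X_t\in G\}$.

**Lemma 3.** *Under Assumption 2, in each open round there is an $\mathcal F_{t-1}$-measurable function $v_t$ with $|v_t|\le1/(8\Lambda)$ such that*
$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\le\mathbb E_t\big[\chi_t\{f_t(\xi_t+v_t)-4\Lambda v_t^2\}\big]+O(\varepsilon^2).\tag{18}$$
*Here $f_t$ and $v_t$ are evaluated at $X_t$, and the implied constant depends only on $\Lambda$.*

*Proof.* The function $F$ is nonnegative, convex and $C^2$. It satisfies $F''=F'\min\{F',q\}$, and $\log F''$ is $2q$-Lipschitz. Moreover, $F(r)\le e^q$ implies $r\le2$.

Evaluate $r_i$ at time $t$ and at the state before the update. Since the round is open, $r_i\le2$. Abbreviate $F_i'=F'(r_i)$, $F_i''=F''(r_i)$ and $\bar F_i=\min\{F'_i,q\}$.

*Step 1: second-order expansion.* By convexity, advancing time from $t-1$ to $t$ lowers the potential by at least $MF_0'/(2T)$.

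If $X_t\in G$, the update then changes $r_i$ by
$$\big(2\xi_tZ_i(X_t)+\xi_t^2k_i(X_t,X_t)\big)/\rho_i^2.$$
By (17) and the reproducing property, this is at most $4/q$ in absolute value. So $F''$ changes by a factor of at most $e^8$ along the step. Also, by (17),
$$F_i''\,k_i(X_t,X_t)^2/\rho_i^4\le F_i'\,k_i(X_t,X_t)/\rho_i^2.$$

For $x\in G$, the change in $U_i(x)$ is at most one in absolute value, again by (17). Its conditional second moment is at most $\Lambda k_i(x,x)/(\beta\rho_i^2)\le2\Lambda n_i/\rho_i^2$.

The terms linear in $\xi_t$ sum to $\chi_tf_t\xi_t$. Taylor's theorem and (16) therefore give
$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\le\mathbb E_t[\chi_tf_t\xi_t]+I+MF_0'\Big(\frac{c_1\Delta^2}{T\rho_0^2}-\frac1{2T}\Big),$$
where
$$I=c_1M\sum_{i\ge0}\frac{F_i''\|Z_i\|_2^2}{\rho_i^4}+c_1\sum_{i\ge1}\frac{n_i}{\rho_i^2}\Big(MF_i'+\int_G\cosh U_i\,d\nu\Big).$$
Here $c_1\ge1$ is an absolute multiple of $\Lambda$, independent of $M$. Fix $M=8\Lambda^2c_1$. The last term in the drift bound is then nonpositive.

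*Step 2: the ideal correction.* Set $n_0=0$ and
$$y=\sum_{i\ge0}h_iZ_i,\qquad h_i=\frac{c_1(n_i+\bar F_i)}{\rho_i^2},\qquad Q=\sum_{i\ge0}\frac{\bar F_i^2\|Z_i\|_2^2}{\rho_i^4}.$$
Orthogonality of the bands gives
$$\langle f_t,y\rangle_2=2M\sum_{i\ge0}\frac{h_iF_i'\|Z_i\|_2^2}{\rho_i^2}+\sum_{i\ge1}h_i\int_GU_i\sinh U_i\,d\nu.$$
Using $F_i'\bar F_i=F_i''\ge\bar F_i^2$, we get
$$I-\langle f_t,y\rangle_2\le-c_1MQ+c_1\sum_{i\ge1}\frac{n_i}{\rho_i^2}\Big(MF_i'(1-2r_i)+\int_G(\cosh U_i-U_i\sinh U_i)\,d\nu\Big).$$
Now $F'(r)(1-2r)\le1$, $\cosh u-u\sinh u\le1$, and $n_i/\rho_i^2\le\varepsilon_i^2$. By (15), the right-hand side is at most $-c_1MQ+O(\varepsilon^2)$.

Orthogonality, $r_i\le2$ and (15) also give $\|y\|_2^2\le2c_1^2(Q+8\varepsilon^2)$. By the choice of $M$,
$$I\le\langle f_t,y\rangle_2-4\Lambda^2\|y\|_2^2+O(\varepsilon^2).\tag{19}$$

*Step 3: truncation.* On $G$, we have $h_0|Z_0|\le\sqrt2c_1q/\rho_0\le1/(16\Lambda^2)$. For $i\ge1$, we have $h_i\le2c_1qn_i/\rho_i^2$. So at any point where $|U_i|\le3q$ for all $i\ge1$,
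$$\sum_{i\ge1}h_i|Z_i|\le6c_1q^2\sqrt\beta\sum_{i\ge1}\varepsilon_i\le12c_1q^{5/2}\sqrt\beta\,\varepsilon=\frac1{16\Lambda^2}.$$
Because the round is open, the remaining points of $G$ have measure at most $e^q/(\cosh3q-1)\le4e^{-2q}$.

Everywhere on $G$, the bounds (17), $n_i\le T$ and $F_i'\le qe^{q+1}$ give $|y|\lesssim T$ and $|f_t|\lesssim qe^q$. Hence $y^\circ=y\,\mathbf 1\{|y|\le1/(8\Lambda^2)\}$ satisfies
$$|\langle f_t,y-y^\circ\rangle_2|\lesssim Tqe^{-q}\lesssim1/T\le\varepsilon^2.$$

Take $v_t=y^\circ/p_t$. Then $|v_t|\le1/(8\Lambda)$, and
$$\mathbb E_t[\chi_tf_tv_t]=\langle f_t,y^\circ\rangle_2,\qquad\mathbb E_t[\chi_tv_t^2]\le\Lambda\|y\|_2^2.$$
Together with (19), this proves (18). ∎

### A.3 All rounds are open with high probability

In a main round, $f_t(\xi_t+v_t)\le2$ for every label. This is immediate if $|f_t|\le1$. If $f_t>1$, the set is full, so $\xi_t+v_t=-\alpha+v_t<0$. If $f_t<-1$, the set is empty, so $\xi_t+v_t>0$.

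Let $t^*\le T$ be the last open round, with $t^*=0$ if there is none. Whether round $t$ is open is determined by $\mathcal F_{t-1}$, and $\Phi_0=M\log2$. Summing (18) gives $\mathbb E\Phi_{t^*}\lesssim T$.

If $t^*<T$, then $\Phi_{t^*}>e^q=T^4$. By Markov's inequality, $\Pr(t^*<T)\lesssim T^{-3}$.

### A.4 The conditional risk error

Let $H(u)=|u|\min\{|u|,1\}$. It satisfies $|uz|\le H(u)+z^2/2$ whenever $|z|\le1$.

Fix a main round and suppress $t$. Write
$$b=\hat g-g^*(X),\qquad u=b+f,\qquad\bar f=[f]_{-1}^1,\qquad\kappa=\frac1{2\Lambda},\qquad V=H(u)+H(f).$$
Assumption 3 gives $ue\le-2\kappa H(u)$ and $e^2\le\Lambda^2V$. Since $|b|\le1$, we have $|b|\le\min\{|u|,1\}+\min\{|f|,1\}$, and so $b^2\le2V$.

Apply the inequality for $H$ to the pairs $(u,\bar f)$ and $(f,4v/\kappa)$. Using $\bar f^2\le H(f)$, we get
$$f(e+v)+b(e+\kappa\bar f)=ue+\kappa u\bar f-\kappa H(f)+fv\le-\frac V{8\Lambda}+4\Lambda v^2.\tag{20}$$

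Next, (10) implies
$$(\tilde g-z)^2-(g^*(X)-z)^2\ge-b^2-32\Lambda b\zeta.$$
If the indicator in (10) is one, this follows from $(\tilde g-z)^2\ge(16\Lambda\zeta)^2$. Otherwise $z=\hat g$ is an endpoint of $[0,1]$ and $\zeta$ points outward, so $b\zeta\ge0$ and the inequality holds again.

Sum over the main rounds and use Assumption 4:
$$-\sum b_t\zeta_t\le\frac{\mathrm{Reg}_T}{32\Lambda}+\frac1{16\Lambda}\sum V_t.\tag{21}$$

Given $\mathcal F_{t-1}$ and $X_t$, the mean of $\zeta_t$ is $e_t+\kappa\bar f_t$. Summing (18) and applying (20) and (21) yields
$$0\le\mathbb E\Phi_{t^*}\le M\log2+O(T\varepsilon^2)+\frac{\mathrm{Reg}_T}{32\Lambda}-\frac1{16\Lambda}\mathbb E\sum_{\text{main}}V_t.$$
Thus the main rounds contribute $O(T\varepsilon^2+\mathrm{Reg}_T)$ to $\sum_t\mathbb Ee_t^2$.

Every other round contributes at most one. The expected number of such rounds is at most $\Lambda T\nu(G^c)+T\Pr(t^*<T)$. This proves Theorem 1. ∎

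## Appendix B. Proof of Theorem 2

**Main rounds.** Before any open round, $r_i\le2$ for all $i$. By (15), the part of $S_t$ contributed by earlier main rounds has squared norm at most
$$\|Z_0\|_0^2+4\sum_{i\ge1}\lambda_i\|Z_i\|_i^2\le2\rho_0^2+32\Delta^2.$$
One more update adds at most one to the norm. So this part is always $O(\Delta)$.

The main rounds use no randomization and no fallback feedback. For a fixed data sequence, the set of fallback rounds is therefore deterministic.

**The walk.** We use Pinelis' inequality [21, Theorem 3.5]. If Hilbert-valued martingale differences have norms bounded by constants $c_t$, then their sum exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum_tc_t^2))$.

**Lemma 4** (after [14]). *Fix vectors $v_1,\dots,v_n$ of norm at most one, and $0<\eta\le1$. Starting from $W_0=0$, let*
$$u_t=\eta\langle W_{t-1},v_t\rangle,\qquad W_t=W_{t-1}+(L_t-\alpha)v_t,$$
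*where $L_t$ is conditionally Bernoulli with mean $[\alpha-u_t]_0^1$. For $0<x\le\bar\alpha$, let $\Omega_x=\{\max_t|u_t|\le x\}$. Then, for every Hilbert–Schmidt operator $B$,*
$$\Pr(\Omega_x^c)\le2ne^{-x^2/(2\eta)},\qquad\Pr\Big(\Omega_x,\ \max_t\|BW_t\|^2>\frac{2q\|B\|_{\rm HS}^2}{\eta}\Big)\le2ne^{-q}.$$

*Proof.* Whenever $|u_t|>\bar\alpha$, replace the increment by $-u_tv_t$. This changes neither $\Omega_x$ nor the path on that event. The modified process satisfies
$$W_t=A_tW_{t-1}+\omega_tv_t,\qquad A_t=I-\eta v_t\otimes v_t,$$
where the $\omega_t$ are martingale differences with $|\omega_t|\le1$.

Thus $W_t=\sum_{t'\le t}\omega_{t'}c_{t',t}$ for deterministic vectors $c_{t',t}$. The operator $\Gamma_t=\sum_{t'}c_{t',t}\otimes c_{t',t}$ obeys $\Gamma_t=A_t\Gamma_{t-1}A_t+v_t\otimes v_t$. Since $A_t^2\preceq A_t$, induction gives $\Gamma_t\preceq I/\eta$.

Apply Pinelis' inequality to $u_t$ and to $BW_t$, and take a union bound over $t$. ∎

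**The kernel $k_*$.** Let $N=T/q^2$, $A=\tau^*(N)$ and $\sqrt\lambda=A/N$. Choose a probability measure $P_*$ maximizing
$$J(P)=\operatorname{tr}\big[(\Sigma_P+\lambda)^{1/2}-\sqrt\lambda I\big].$$
A maximizer exists because the probability measures on $\mathcal X$ are weakly compact and $P\mapsto\Sigma_P$ is continuous in trace norm. Write $\Sigma_*=\Sigma_{P_*}$.

The derivative of $J$ at $P_*$ toward any point mass is nonpositive. Together with Lemma 1, this gives, for every $x$,
$$\langle\phi(x),(\Sigma_*+\lambda)^{-1/2}\phi(x)\rangle\le\sum_j\frac{\mu_j(P_*)}{\sqrt{\mu_j(P_*)+\lambda}}\le A.$$
The middle expression also bounds $J(P_*)$. Define
$$v(x)=A^{-1/2}(\Sigma_*+\lambda)^{-1/4}\phi(x),\qquad k_*(x,x')=\langle v(x),v(x')\rangle.$$
Then $\|v(x)\|\le1$, and (11) is the walk of Lem. 4 with $\eta=1/(2q\Lambda^2)$.

**Fallback rounds.** Let $B$ be the positive square root of $A[(\Sigma_*+\lambda)^{1/2}-\sqrt\lambda I]$. Then $\|B\|_{\rm HS}\le A$. The part of $S_t$ contributed by fallback rounds has squared norm
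$$\|BW_t\|^2+\frac{A^2q^2}{T}\|W_t\|^2.\tag{22}$$
Apply Lemma 4 with $x=1/\Lambda$. Except with probability $4Te^{-q}$, the event $\Omega_x$ holds and the first term of (22) is $O(q^2A^2)$ at all times.

For the second term,
$$\|W_t\|^2\le T+2\sum_{t'\le t}\xi_{t'}\langle W_{t'-1},v_{t'}\rangle.$$
After multiplication by $\mathbf 1\{|u_{t'}|\le x\}$, the summands have nonpositive conditional means and are bounded by $2q\Lambda$. By the maximal Azuma inequality, their partial sums stay below $2q\Lambda\sqrt{2Tq}\lesssim T$, except with probability $e^{-q}$.

So (22) is $O(q^2A^2)$ at all times with probability at least $1-5T^{-3}$. Since $A\gtrsim1$, the term $qA$ absorbs the summand $q$ in $\Delta$. This proves (12). The bound on $D$ follows because $\|S_t\|_{\mathcal H}\le T$ always. ∎

## Appendix C. Proof of Theorem 3

Use the eigenpairs of $\Sigma_P$, and define
$$A_{t,j}=\sum_{t'\le t}\xi_{t'}\psi_j(X_{t'}),\qquad u_{t,j}=\mathbb E_t[\xi_t\psi_j(X_t)]=\mathbb E_t[e_t\psi_j(X_t)].$$
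Bessel's inequality in $\mathcal H$ gives $\sum_j\mu_jA_{t,j}^2\le\|S_t\|_{\mathcal H}^2$. The variables $\psi_j(X_t)$ are orthonormal given $\mathcal F_{t-1}$, so Bessel's inequality also gives $\sum_ju_{t,j}^2\le\mathbb E_te_t^2$.

Define nonnegative numbers by
$$y_j^2=\mathbb EA_{T,j}^2,\qquad z_j^2=\frac1T\sum_t\mathbb EA_{t-1,j}^2,\qquad u_j^2=\frac1T\sum_t\mathbb Eu_{t,j}^2.$$
Both $\sum_j\mu_jy_j^2$ and $\sum_j\mu_jz_j^2$ are at most $D_P^2$, and $\sum_ju_j^2\le\mathcal E^2$.

Expanding $A_{t,j}^2$ and telescoping gives
$$\sigma_j^2:=\frac1T\sum_t\mathbb E[\xi_t^2\psi_j(X_t)^2]=\frac{y_j^2}T-\frac2T\sum_t\mathbb E[A_{t-1,j}u_{t,j}]\le\frac{y_j^2}T+2z_ju_j.$$
By hypothesis, $\sigma_j\ge\sigma$. Treating the cases $y_j\ge\sigma\sqrt T$ and $y_j<\sigma\sqrt T$ separately, we obtain
$$\sigma^2\le\sigma y_j/\sqrt T+2z_ju_j.$$
Multiply by $a_j\sqrt{\mu_j}$ for any weights feasible in (3), and sum over $j$. Cauchy–Schwarz gives
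$$\sigma^2\sum_ja_j\sqrt{\mu_j}\le\sigma D_P\sqrt{N/T}+2D_P\mathcal E.$$
This is (13). Taking $N=T\varepsilon^2$ and using $\sigma\le1$ gives the stated consequence.

For the miscoverage loss, $\xi_t^2=\alpha(1-\alpha)+(1-2\alpha)\xi_t$. Hence $\sigma_j^2\ge\alpha(1-\alpha)-\|\psi_j\|_\infty^2\mathcal E$. For each fixed $n$ with $\mu_n>0$, the telescoped inequality gives
$$\sum_{j\le n}\sqrt{\mu_j}\,\sigma_j^2\le2D_P\mathcal E+\frac{D_P^2}{T\sqrt{\mu_n}}.$$
Take the limit along the schemes and then the supremum over $n$. This proves (14). ∎

## Appendix D. Remaining Proofs

### D.1 Proof of Corollary 1

In the complex Fourier basis of $\mathcal H$, the diagonal of $\Sigma_P$ is $(\mu_j(\nu))_j$ for every $P$. Let $h\ge0$ be concave with $h(0)=0$. Jensen's inequality, applied to each diagonal entry, gives
$$\operatorname{tr}h(\Sigma_P)\le\sum_jh(\mu_j(\nu)).\tag{23}$$

Lagrange duality in (3) gives $\tau_P(N)=\inf_{z>0}\{zN/2+\operatorname{tr}h_z(\Sigma_P)\}$, where
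$$h_z(\mu)=\begin{cases}\mu/(2z),&\mu\le z^2,\\ \sqrt\mu-z/2,&\mu>z^2.\end{cases}$$
Each $h_z$ is concave, so (23) shows that $\tau^*=\tau_\nu$. Since $\varepsilon\le1/q$ and $\tau_\nu(N)/\sqrt N$ is nonincreasing, the first term of (12) dominates the second.

For $G=\mathcal X$, the left-hand side of (6) equals $\sum_j\mu_j/(\mu_j+\lambda_i)\le n_i$. The hypothesis on $\varepsilon$ gives $\beta\ge1$, so $G=\mathcal X$. Theorems 1 and 2 now give the upper bounds.

For the converse, Assumption 2 gives $\Sigma_P\succeq\Sigma_\nu/\Lambda$, and so $\tau_P\ge\tau_\nu/\sqrt\Lambda$. Apply (13) with $N=T\varepsilon^2$. ∎

### D.2 Proof of Proposition 1

Let $\kappa=\sup_x\tilde k(x,x)$ and $u_t=\theta_t-(1-\alpha)$. Given the inputs, the losses follow the walk of Lemma 4 with step $\eta\kappa$. So $\max_t|u_t|\le\eta^{1/3}$, except with probability smaller than every power of $1/T$. We call quantities of that size negligible.

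For large $T$, $|u_t|\le\eta^{1/3}$ implies $e_t=-u_t$. It also implies that the conditional second moment of $\xi_t$ is $\alpha(1-\alpha)+O(\eta^{1/3})$.

In the notation of Appendix C, $u_t=\eta\sum_j\tilde\mu_jA_{t-1,j}\psi_j(X_t)$. Thus $a_{t,j}=\mathbb EA_{t,j}^2$ satisfies
$$a_{t,j}=(1-2\eta\tilde\mu_j)a_{t-1,j}+\alpha(1-\alpha)+O(\eta^{1/3})+\iota_{t,j},$$
uniformly in $t$ and $j$. Here $\iota_{t,j}$ is the contribution of the event $|u_t|>\eta^{1/3}$. The sum $\sum_j\mu_j|\iota_{t,j}|$ is negligible, because
$$\sum_j\mu_j|A_{t-1,j}\psi_j(X_t)|\le T,\qquad\sum_j\mu_j\psi_j(X_t)^2\le1,\qquad|u_t|\le\kappa T.$$
Up to errors whose $\mu_j$-weighted sum is negligible, it follows that
$$a_{t,j}=(\alpha(1-\alpha)+o(1))\,\frac{1-(1-2\eta\tilde\mu_j)^t}{2\eta\tilde\mu_j}.$$
Moreover, $\mathbb E\|S_t\|_{\mathcal H}^2=\sum_j\mu_ja_{t,j}$. Up to a negligible error, $\mathbb Ee_t^2=\eta^2\sum_j\tilde\mu_j^2a_{t-1,j}$, and $\tilde\mu_j^2\le\mu_j$ in both cases.

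If $\tilde\mu_j=\sqrt{\mu_j}$, then $\sum_j\sqrt{\mu_j}\le\kappa$, and these formulas give
$$D_P^2\le(1+o(1))\frac{\alpha(1-\alpha)}{2\eta}\sum_j\sqrt{\mu_j},\qquad\mathcal E\le(1+o(1))\,\eta D_P.$$
This proves the upper limit in part 1. It also verifies the hypotheses of (14), which gives the lower limit.

If $\tilde\mu_j=\mu_j\asymp j^{-2\gamma}$, the same formulas give
$$D_P^2\asymp\sum_j\min\{T\mu_j,1/\eta\}\asymp\eta^{-1}(\eta T)^{1/(2\gamma)},\qquad\mathcal E^2\asymp\eta.$$
This proves part 2. ∎

### D.3 Proof of Proposition 2

We build a deterministic sequence by induction. Let $m_t=\sum_{t'\le t}\mathbb E[\xi_{t'}]\,w(x_{t'})$. Choose $x_t$ such that $w(x_t)\perp m_{t-1}$ and $\|w(x_t)\|\ge\kappa_0$. This fixes the law of $\theta_t$.

The expected losses for the scores $0$ and $1$ differ by
$$\pi_t=\Pr(0\le\theta_t<1)=\Pr(C_t\notin\{\emptyset,\mathcal Y\}).$$
Choose a score for which $|\mathbb E\xi_t|\ge\pi_t/2$. Orthogonality and Jensen's inequality give
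$$\kappa_0^2\sum_t(\mathbb E\xi_t)^2\le\|m_T\|^2\le2D^2.$$
For a deterministic scheme, $|\mathbb E\xi_t|\ge\bar\alpha$, which proves the first claim. In general, $\sum_t\pi_t^2\le8D^2/\kappa_0^2$, and Cauchy–Schwarz proves the second. ∎
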